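# Improved Estimation of the Selected Mean of Three or More Treatments under Every I.I.D. Prior in Drop-the-Losers Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The effect of the winning treatment in a drop-the-losers trial is usually estimated by its overall sample mean, which is inflated by selection. Shrinkage is known to reduce the Bayes mean squared error of this naive estimator when the $k$ treatment means are a sample from a normal distribution. We allow them to be a sample from an arbitrary unknown distribution.

For the two-stage design with Gaussian responses of common known variance and $k\ge4$, subtracting a multiple of the reciprocal of one first-stage spacing reduces the Bayes risk under every such prior. A variant does the same for $k=3$. These thresholds are exact: no estimator has the property for $k=2$, and no location equivariant estimator has it for $k=3$.

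For $k\ge3$ we then obtain domination for non-normal responses and multistage designs with fixed stage sizes. This requires only a known positive lower bound on the variances and a known upper bound on the third absolute central moments. The gain guaranteed in this generality is very small.

Finally, in the two-stage Gaussian design with $k\ge4$, any estimator can be modified so that it dominates the naive one under every i.i.d. prior. The cost in risk is bounded in $k$, and it tends to zero as $k\to\infty$ under each prior with a superexponential upper tail. Without a second stage no such modification exists.

*AMS subject classifications:* 62C12 · 62C15 · 62F07 · 62F10

## 1 Introduction

Many clinical trials begin with several experimental treatments and end with one. In a drop-the-losers design (DLD), the treatments that look worst at an interim analysis are discontinued and the remaining subjects go to the survivors (Sampson and Sill, 2005; Wason et al., 2017). At the end, the mean effect of the winner has to be reported. The naive estimator is the average of all responses to the winner, which for Gaussian data is the maximum likelihood estimator (MLE). It tends to be too large, because favourable errors help a treatment to win. Robertson et al. (2023) survey the proposed corrections.

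One line of work removes the bias. Cohen and Sackrowitz (1989) and Bowden and Glimm (2008) derived the uniformly minimum variance conditionally unbiased estimator (UMVCUE), but its mean squared error (MSE) can exceed that of the MLE. For two Gaussian treatments, Masihuddin and Misra (2022) proved that the MLE is minimax, that it is admissible among location and permutation equivariant estimators, and that the UMVCUE is inadmissible. They asked what happens with more treatments and with non-normal data. For $k\ge3$ the MLE is not minimax (Lu et al., 2013).

A second line of work, the closest to ours, regards the treatment means as a sample from a distribution $G$. Hwang (1993) proved that a positive-part shrinkage estimator has smaller Bayes risk than the largest sample mean for every *normal* $G$; see also Casella and Hwang (2012, Section 5.2). Carreras and Brannath (2013) extended this to two-stage designs, and Bowden et al. (2014) developed the approach further. Related corrections are now used in online experiments (Berman et al., 2026; Mudd et al., 2026).

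Normality of $G$ is a serious restriction. A handful of treatments cannot verify it, and it fails when most treatments are ineffective and a few are very effective. Under such a prior, the risk of the usual shrinkage estimator can exceed that of the MLE by a factor of order $k/\log k$ (Section 5). Nonparametric empirical Bayes methods (Efron, 2011) avoid the assumption, but they are designed for large $k$.

This paper asks whether a correction can be guaranteed to help *whatever $G$ is*. To our knowledge no such correction was known. Throughout, a prior makes the means independent and identically distributed (i.i.d.), and domination refers to the MSE averaged over the prior. We do not claim domination at each fixed vector of means. Our results are as follows.

1. In the one- or two-stage Gaussian design with common known variance $\sigma^2$, some estimator dominates the MLE under every prior if and only if $k\ge3$. A location equivariant one exists if and only if $k\ge4$. For $k\ge4$ one may use
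$$\text{MLE}-\frac{2(k-3)}{k-1}\cdot\frac{\sigma^2/n}{\text{range of the first-stage sample means}},$$
where $n$ is the total sample size of the winner.
2. For $k\ge3$, domination under every prior also holds in multistage DLDs with fixed stage sizes and unknown response distributions. These distributions may differ between treatments, subject to known bounds on two moments.
3. In the two-stage Gaussian design with known variance and $k\ge4$, the guarantee can be added to any estimator. The cost vanishes as $k\to\infty$ under each prior with a superexponential upper tail. The second stage is necessary for this.

Section 2 fixes the notation and gives two inequalities for spacings. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes. The longer proofs of lemmas are in the Appendix.

## 2 Preliminaries

Except in Section 4, we work with the following model. Responses to treatment $i$ are $N(\mu_i,\sigma^2)$, $i=1,\dots,k$, with $\sigma>0$ known. In the first stage each treatment is given to $n_1$ subjects, producing independent sample means $X_1,\dots,X_k$. Let $S$ be the index of the largest. In the second stage treatment $S$ is given to $n_2$ new subjects, whose sample mean is $Y$. Thus $Y-\mu_S\sim N(0,\sigma^2/n_2)$, independently of the means and the first-stage data. We allow $n_2=0$, in which case the terms involving $Y$ are omitted.

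Our notation is as follows:

- $\underline\mu=(\mu_1,\dots,\mu_k)$, $\underline X=(X_1,\dots,X_k)$ and $e_i=X_i-\mu_i$;
- $n=n_1+n_2$, $\sigma_1^2=\sigma^2/n_1$ and $\sigma_*^2=\sigma^2/n$;
- $x_{[1]}\ge\dots\ge x_{[k]}$ are the coordinates of a vector $\underline x$ in decreasing order;
- $D_j=X_{[1]}-X_{[j+1]}$;
- $\phi$ and $\Phi$ are the standard normal p.d.f. and c.d.f.;
- $\overline F=1-F$ for any c.d.f. $F$, and $I(\cdot)$ is an indicator.

The MLE of $\mu_S$ is
$$\delta_M=\frac{n_1X_S+n_2Y}{n}.$$
The MSE of an estimator $\delta$ and its Bayes risk under a prior $G$ on $\mathbb R$ are
$$R(\underline\mu,\delta)=\mathbb E_{\underline\mu}(\delta-\mu_S)^2,\qquad r(G,\delta)=\int R(\underline\mu,\delta)\,dG(\mu_1)\cdots dG(\mu_k).$$
Since $R(\cdot,\delta_M)$ is bounded, $G$ need not have any moments. We say that $\delta$ *dominates $\delta_M$ under every prior* if $r(G,\delta)<r(G,\delta_M)$ for all $G$. This covers, for instance, treatments drawn with replacement from a pool of candidates with arbitrary fixed effects. An estimator is *location equivariant* if adding a constant to all responses adds that constant to the estimate.

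The first lemma is a form of Hardy's inequality for the maximum of a sample.

**Lemma 2.1.** *Let $f$ be a positive, bounded, continuously differentiable p.d.f. with $f'$ integrable. Let $u\in\mathbb R$ and $j\ge3$, and let $u+D$ be the largest of $j$ independent observations from $f$ conditioned on $(u,\infty)$. Then*
$$\mathbb E\left[\frac1D\,\frac{f'(u+D)}{f(u+D)}\right]<-\frac{j-2}{j}\,\mathbb E\left[\frac1{D^2}\right].$$

*Proof.* Let $f_0(x)=f(u+x)/\int_u^\infty f$ for $x>0$, with c.d.f. $F_0$. Then $D$ has c.d.f. $H=F_0^{\,j}$ and p.d.f. $h=jF_0^{\,j-1}f_0$. As $f_0$ is bounded and $j\ge3$, the integrals below converge and all boundary terms vanish. Integration by parts gives
$$-\mathbb E\left[\frac{f'(u+D)}{Df(u+D)}\right]=-\int_0^\infty\frac{jF_0^{\,j-1}}{x}f_0'\,dx=\frac{j-1}{j}\int_0^\infty\frac{h^2}{xH}\,dx-\int_0^\infty\frac{h}{x^2}\,dx. \tag{2.1}$$
Another integration by parts gives $2\int Hx^{-3}dx=\int hx^{-2}dx$. Hence
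$$\int_0^\infty\frac{h^2}{xH}\,dx-2\int_0^\infty\frac h{x^2}\,dx=\int_0^\infty\frac Hx\left(\frac hH-\frac2x\right)^2dx.$$
This is positive, because $H$ is not proportional to $x^2$ on $(0,\infty)$. So (2.1) exceeds $\{2(j-1)/j-1\}\,\mathbb E D^{-2}$. ∎

The second lemma needs no density. Part (i) is an analogue, for the top spacing of three observations, of the "123 theorem" of Alon and Yuster (1995).

**Lemma 2.2.** *Let $W_1,W_2,W_3$ be i.i.d. real random variables, let $\gamma=W_{[1]}-W_{[2]}$, and let $\eta>0$.*

*(i) For $M\ge\eta$, we have $\mathbb P(\gamma\le M)\le54\,(M/\eta)\,\mathbb P(\gamma\le\eta)$.*

*(ii) For $0<\varepsilon\le\min(1,1/\eta)$, put*
$$\rho=\max\{\varepsilon^{-2},|W_{[2]}|,|W_{[3]}|,\varepsilon|W_{[1]}|\},\qquad Q=\mathbb E\left[\rho^{-1}I(\gamma\le\eta)\right].$$
*Then $Q>0$ and*
$$\mathbb E\left[\frac{\varepsilon+I(\gamma\le1/\varepsilon)}{\rho^2}\right]\le\frac{756\,\varepsilon^{1/3}}{\eta}\,Q.$$

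*Proof.* This is given in the Appendix.

## 3 Improving upon the MLE $\delta_M$ under every prior

Fix a prior $G$. Marginally, $X_1,\dots,X_k$ are i.i.d. with p.d.f.
$$f(x)=\int\frac1{\sigma_1}\phi\left(\frac{x-\mu}{\sigma_1}\right)dG(\mu),$$
which satisfies the assumptions of Lemma 2.1. Differentiating under the integral gives Tweedie's formula, $\mathbb E(e_i\mid\underline X)=-\sigma_1^2f'(X_i)/f(X_i)$ (see Efron, 2011). Since $S$ is a function of $\underline X$,
$$\mathbb E(\delta_M-\mu_S\mid\underline X)=-\sigma_*^2\,\frac{f'(X_{[1]})}{f(X_{[1]})}.$$
Therefore, for any square integrable $a=a(\underline X)$,
$$r(G,\delta_M-\sigma_*^2a)-r(G,\delta_M)=\sigma_*^4\,\mathbb E\left[a^2+2a\,\frac{f'(X_{[1]})}{f(X_{[1]})}\right]. \tag{3.1}$$
Lemma 2.1 lets us make the right side negative without knowing $f$.

**Theorem 3.1.** *Consider the Gaussian design of Section 2, with $n_1\ge1$ and $n_2\ge0$.*

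*(a) Let $k\ge4$, $3\le j\le k-1$ and $0<c\le2(j-2)/j$. The location and permutation equivariant estimator*
$$\delta_{j,c}=\delta_M-\frac{c\,\sigma_*^2}{D_j}$$
*dominates $\delta_M$ under every prior. More precisely, for every $G$,*
$$r(G,\delta_M)-r(G,\delta_{j,c})>\sigma_*^4\,c\left(\frac{2(j-2)}j-c\right)\mathbb E\left[D_j^{-2}\right]. \tag{3.2}$$

*(b) Let $k\ge3$, fix $\xi\in\mathbb R$, and let $J$ be the number of $X_i$ exceeding $\xi$. The estimator that equals $\delta_M$ when $J\le2$, and*
$$\delta_M-\frac{J-2}{J}\cdot\frac{\sigma_*^2}{X_{[1]}-\xi}$$
*when $J\ge3$, dominates $\delta_M$ under every prior.*

*Proof.* (a) If $D_j\le x$, then three of the $X_i$ lie within $x$ of a fourth. As $f$ is bounded, $\mathbb P(D_j\le x)=O(x^3)$ as $x\downarrow0$. So $a=c/D_j$ is square integrable.

Given $X_{[j+1]}=u$, the $j$ larger sample means form an ordered sample from $f$ conditioned on $(u,\infty)$. Applying Lemma 2.1 conditionally and averaging, we get
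$$\mathbb E\left[\frac{f'(X_{[1]})}{D_jf(X_{[1]})}\right]<-\frac{j-2}j\,\mathbb E\left[D_j^{-2}\right].$$
Substitution in (3.1) gives (3.2).

(b) The correction is square integrable because $\mathbb P(J\ge3,\ X_{[1]}-\xi\le x)=O(x^3)$. Given $J=j\ge3$, the sample means above $\xi$ form a sample from $f$ conditioned on $(\xi,\infty)$. By Lemma 2.1, the bracket in (3.1) then has negative conditional expectation. The bracket vanishes when $J\le2$, and $\mathbb P(J\ge3)>0$. ∎

The estimator displayed in the Introduction is $\delta_{j,c}$ with $j=k-1$ and the largest permitted $c$.

**Remark 3.1.** Suppose that $\sigma$ is unknown and $n_1\ge2$. Let $s^2$ be the pooled first-stage variance, with $\nu=k(n_1-1)$ degrees of freedom. As in James and Stein (1961), replace $\sigma^2$ in the correction by $\nu s^2/(\nu+2)$. This multiplies $a$ by an independent $\chi^2_\nu/(\nu+2)$ variable, whose first two moments both equal $\nu/(\nu+2)$. The right side of (3.1) is multiplied by $\nu/(\nu+2)$, so domination is preserved.

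**Remark 3.2.** The gain can be substantial in a small trial. Take $k=4$, equal means and $\sigma_1=1$. The maximum of four standard normal variables has second moment $1+\sqrt3/\pi$, so $R(\underline\mu,\delta_M)=\sigma_*^2+\sigma_*^4\sqrt3/\pi$. By symmetry $\mathbb E(e_{[1]}/D_3)=1/2$, so $\delta_{3,c}$ reduces this risk by $\sigma_*^4(c-c^2\,\mathbb ED_3^{-2})$.

In the three-dimensional space of contrasts, the set $\{D_3\le1\}$ has volume 2. Comparison with the centred ball of the same volume gives $\mathbb ED_3^{-2}\le\{3/(2\pi)\}^{2/3}$. For $c=2/3$ the reduction is therefore at least $0.39\,\sigma_*^4$. This is more than 70% of the amount by which selection raises the MSE above $\sigma_*^2$.

### 3.1 Admissibility results for two and three treatments

The restrictions on $k$ in Theorem 3.1 cannot be relaxed, even if only normal priors are considered. The proof uses the method of Blyth (1951).

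**Theorem 3.2.** *In the Gaussian design of Section 2, suppose that either $k=2$, or $k=3$ and $\delta$ is location equivariant. If $r(G,\delta)\le r(G,\delta_M)$ for all $G=N(0,\tau^2)$, $\tau>0$, then $\delta=\delta_M$ almost surely.*

*Proof.* Put $g=\delta-\delta_M$, which is square integrable under each of these priors. Under $N(0,\tau^2)$ the posterior mean of $\mu_S$ is $\tau^2\delta_M/(\tau^2+\sigma_*^2)$. Thus the posterior mean of $\delta_M-\mu_S$ is $\sigma_*^2/\tau^2$ times that of $\mu_S$, and
$$0\ge r(G,\delta)-r(G,\delta_M)=\mathbb Eg^2+2\sigma_*^2\tau^{-2}\,\mathbb E(g\mu_S).$$

If $k=2$, let $\theta=\underline\mu$. If $k=3$, let $\theta_i=\mu_i-\bar\mu$, where $\bar\mu$ is the average of the means. In both cases $\theta$ is spherical normal in a two-dimensional space, with variance $\tau^2$ in each direction. In the second case $g$ is a function of $\theta$ and the sampling errors, so it is independent of $\bar\mu$. In both cases, therefore, $\mathbb E(g\mu_S)=\mathbb E(g\theta_S)$.

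Let $w(\theta)=\{\mathbb E(g^2\mid\theta)\}^{1/2}$, which does not depend on $\tau$, and let $p_\tau(\theta)=\exp\{-\|\theta\|^2/(2\tau^2)\}$. Since $|\theta_S|\le\|\theta\|$,
$$\int w^2p_\tau\,d\theta\le2\sigma_*^2\tau^{-2}\int w\,\|\theta\|\,p_\tau\,d\theta. \tag{3.3}$$
In two dimensions $\tau^{-4}\int\|\theta\|^2p_\tau\,d\theta=4\pi$. The Cauchy–Schwarz inequality gives $\int w^2p_\tau\le16\pi\sigma_*^4$, so $\int w^2<\infty$ by monotone convergence.

For any $M>0$, the right side of (3.3) is at most
$$2\sigma_*^2\left[\tau^{-2}\int_{\|\theta\|\le M}w\,\|\theta\|\,d\theta+\Big(4\pi\int_{\|\theta\|>M}w^2\,d\theta\Big)^{1/2}\right].$$
Letting $\tau\to\infty$ and then $M\to\infty$ gives $\int w^2=0$. The sampling distributions are mutually absolutely continuous, so $g=0$ almost surely under each of them. ∎

## 4 Non-normal responses and multistage designs

Tweedie's formula is not available when the response distributions are unknown. We show that the threshold of three treatments persists all the same.

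Consider a trial with $B\ge1$ stages. Each treatment still present at stage $l$ receives a fixed number $n_l\ge1$ of subjects, and $n=n_1+\dots+n_B$. Responses are independent, and those to treatment $i$ have distribution $P_i$ with mean $\mu_i$. Let $X_{il}$ be the mean of the responses that treatment $i$ gives at stage $l$, or would have given had it been retained.

We assume that all the first-stage means $\underline X=(X_{11},\dots,X_{k1})$ are observed, as are all stage means of the finally selected treatment $S$. The index $S$ is a measurable function of the array $(X_{il})$ with two properties:

- **(A1)** If $S=i$, then increasing any of $X_{i1},\dots,X_{iB}$ leaves $S=i$.
- **(A2)** If there is a $j$ with $X_{il}<X_{jl}$ for all $l$, then $S\ne i$.

The usual multistage DLD keeps, after stage $l$, the $k_l$ surviving treatments with the largest cumulative means. Here $k\ge k_1\ge\dots\ge k_B=1$, and ties are broken by index. This design satisfies (A1), because raising the responses of the winner changes none of the retained sets. It satisfies (A2), because $j$ is retained whenever $i$ is.

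We still write $\delta_M=\sum_ln_lX_{Sl}/n$ for the naive estimator. For known $\sigma_0>0$ and $\beta<\infty$, let $\mathcal P$ be the class of distributions with variance at least $\sigma_0^2$ and third absolute central moment at most $\beta$. Its members may be skewed or discrete.

The next lemma shows that the bias is never negative, and that it is bounded away from zero when the two best treatments are close.

**Lemma 4.1.** *There are constants $\eta,b_0>0$, depending only on $k,B,n,\sigma_0,\beta$, such that under (A1) and (A2), for all $P_1,\dots,P_k\in\mathcal P$,*
$$\mathbb E(\delta_M-\mu_S)\ge b_0\,I(\mu_{[1]}-\mu_{[2]}\le\eta).$$

*Proof.* This is given in the Appendix.

For $\underline x\in\mathbb R^k$, put $u=x_{[4]}$ if $k\ge4$ and $u=0$ if $k=3$. Define
$$\rho(\underline x)=\max\left\{\varepsilon^{-2},\ |x_{[2]}-u|,\ |x_{[3]}-u|,\ \varepsilon\,|x_{[1]}-u|\right\},\qquad \delta_\varepsilon=\delta_M-\frac{\varepsilon}{\rho(\underline X)}. \tag{4.1}$$
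For $k\ge4$ the correction is unchanged by a common shift of the responses.

The factor $\varepsilon$ in the last entry makes the correction almost insensitive to the error of a clear winner. So the correction does little harm when there is no selection bias to remove. Lemma 2.2 ensures that, under any prior, close contests are frequent enough to outweigh this harm.

**Theorem 4.1.** *Let $k\ge3$. There is an $\varepsilon_0>0$, depending only on $k,B,n,\sigma_0,\beta$, with the following property. Suppose that the design satisfies (A1) and (A2), and that $P_1,\dots,P_k$ are random members of $\mathcal P$ whose means are i.i.d. with an arbitrary distribution $G$. Then, for $0<\varepsilon\le\varepsilon_0$,*
$$\mathbb E(\delta_\varepsilon-\mu_S)^2<\mathbb E(\delta_M-\mu_S)^2 .$$

*Proof.* Let $\varepsilon\le\min(1,1/\eta)$, with $\eta$ as in Lemma 4.1. The letter $C$ denotes constants depending only on $k,B,\beta$.

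We first hold $P_1,\dots,P_k$ fixed and label them so that $\mu_1\ge\dots\ge\mu_k$. Put
$$\gamma=\mu_1-\mu_2,\qquad\rho_0=\rho(\underline\mu),\qquad Z_i=\sum_l\frac{n_l}n(X_{il}-\mu_i),\qquad\zeta=\max_{i,l}|X_{il}-\mu_i|.$$
Then $\delta_M-\mu_S=Z_S$, $|Z_i|\le\zeta$ and $\mathbb E\zeta^3\le kB\beta$.

The function $\rho$ is at least $\varepsilon^{-2}$ and is 2-Lipschitz in the maximum norm. So, whenever $\|\underline x-\underline\mu\|_\infty\le\zeta$,
$$\frac{\rho_0}{\rho(\underline x)}\le1+2\varepsilon^2\zeta,\qquad\left|\frac1{\rho(\underline x)}-\frac1{\rho_0}\right|\le\frac{2\zeta(1+2\varepsilon^2\zeta)}{\rho_0^2}. \tag{4.2}$$
The MSE of $\delta_\varepsilon$ minus that of $\delta_M$ is
$$\Delta=\varepsilon^2\,\mathbb E\rho(\underline X)^{-2}-\frac{2\varepsilon}{\rho_0}\,\mathbb EZ_S-2\varepsilon K,\qquad K=\mathbb E\left[Z_S\left(\frac1{\rho(\underline X)}-\frac1{\rho_0}\right)\right]. \tag{4.3}$$
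By (4.2), $\mathbb E\rho(\underline X)^{-2}\le C\rho_0^{-2}$ and $|K|\le C\rho_0^{-2}$.

We sharpen the bound on $K$ when $\gamma>1/\varepsilon$. Let $\underline X^\circ$ be $\underline X$ with its first coordinate replaced by $\mu_1$. It is independent of $Z_1$, which has mean zero. Hence $K=\mathbb E\Lambda$, where
$$\Lambda=Z_S\left(\frac1{\rho(\underline X)}-\frac1{\rho_0}\right)-Z_1\left(\frac1{\rho(\underline X^\circ)}-\frac1{\rho_0}\right).$$

On the event $\zeta\le1/(2\varepsilon)$, treatment 1 has the strictly largest mean at every stage, so $S=1$ by (A2). The first coordinate is also the largest in both $\underline X$ and $\underline X^\circ$. Only the last entry of the maximum in (4.1) can then differ between these vectors, so $|\rho(\underline X)-\rho(\underline X^\circ)|\le\varepsilon\zeta$. By (4.2), both values of $\rho$ are at least $\rho_0/2$. Thus $|\Lambda|\le4\varepsilon\zeta^2\rho_0^{-2}$ on this event.

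On the event $\zeta>1/(2\varepsilon)$ we have $1+2\varepsilon^2\zeta\le4\varepsilon\zeta$, and (4.2) gives $|\Lambda|\le16\varepsilon\zeta^3\rho_0^{-2}$.

Consequently $|K|\le C\varepsilon\rho_0^{-2}$ when $\gamma>1/\varepsilon$. Combining these bounds with (4.3) and Lemma 4.1, we obtain in all cases
$$\frac\Delta\varepsilon\le-2b_0\,\frac{I(\gamma\le\eta)}{\rho_0}+C\,\frac{\varepsilon+I(\gamma\le1/\varepsilon)}{\rho_0^2}. \tag{4.4}$$

The right side of (4.4) depends only on the ordered means, and we now average it over $G$. If $k=3$, Lemma 2.2(ii) applies directly to the three means. If $k\ge4$, represent the means as the quantile function $G^{-1}$ evaluated at $k$ independent uniform variables. Given that the fourth largest of these is $t$, the three larger ones form an ordered uniform sample on $(t,1)$. So $\mu_{[i]}-\mu_{[4]}$, $i=1,2,3$, are conditionally the ordered values of three i.i.d. variables, and Lemma 2.2(ii) applies conditionally.

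In either case $Q=\mathbb E[\rho_0^{-1}I(\gamma\le\eta)]$ is positive and
$$\mathbb E\Delta\le\varepsilon Q\left(-2b_0+756\,C\,\varepsilon^{1/3}/\eta\right).$$
The last factor does not involve $G$, and it is negative for all sufficiently small $\varepsilon$. ∎

**Remark 4.1.** The variances and shapes of the $P_i$ may depend on the means in any way, as long as each $P_i$ lies in $\mathcal P$. If $\mathcal P$ contains a normal distribution, Theorem 3.2 shows that no estimator achieves the conclusion for $k=2$ in the design of Section 2. The constant $\varepsilon_0$ supplied by the proof is very small. The theorem establishes that the naive estimator can be dominated, but we do not propose $\delta_\varepsilon$ for practical use.

## 5 Estimation with a large number of treatments

We return to the Gaussian design and keep $\sigma,n_1,n_2$ fixed as $k$ grows. The risk of $\delta_M$ is $O(\log k)$ uniformly in $\underline\mu$, and it has this exact order when the means are equal.

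We first show that a guarantee under normal priors gives no protection under other priors. The two-stage version of Lindley's estimator, studied by Carreras and Brannath (2013), is
$$\delta_L=\delta_M-\frac{n_1}n\min\left\{1,\frac{(k-3)\sigma_1^2}{\sum_i(X_i-\bar X)^2}\right\}(X_{[1]}-\bar X),$$
where $\bar X$ is the average of the $X_i$. Take $\sigma_1=1$, and let $G_k$ put mass $1/k$ at $\sqrt k$ and the rest at 0.

The probability that exactly one mean is nonzero tends to $e^{-1}$. Given this event, that treatment is selected with probability tending to one. Moreover, $\sum_i(X_i-\bar X)^2/k\to2$ and $(X_{[1]}-\bar X)/\sqrt k\to1$ in probability. Fatou's lemma yields
$$\liminf_{k\to\infty}\frac{r(G_k,\delta_L)}k\ge\frac1{4e}\left(\frac{n_1}n\right)^2 .$$
So the risk of $\delta_L$ is at least of order $k$, against $O(\log k)$ for the MLE.

With a second stage, this defect can be repaired for $\delta_L$ and for any other estimator. Let $k\ge4$ and $n_2\ge1$, and put
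$$D=D_3,\qquad\kappa=\frac{\sigma_*^2}3,\qquad v=\frac{\sigma^2}{n_2},\qquad d=\frac\kappa{2\sqrt v}.$$
Given an estimator $\delta$, define
$$\delta^I=\begin{cases}\delta_M-\kappa/D,&\text{if }D>d,\\[1mm] \text{the point of }\left[Y-\dfrac\kappa{2D},\,Y+\dfrac\kappa{2D}\right]\text{ nearest to }\delta,&\text{if }D\le d.\end{cases} \tag{5.1}$$
The truncation is in the spirit of the limited translation rules of Efron and Morris (1971). The principle that a large top spacing limits the effect of selection is used for confidence intervals by Zrnic and Fithian (2024) and Shi and Barber (2026).

We say that $G$ has a *superexponential upper tail* if, for each $t>0$, $\overline G(x+t)/\overline G(x)\to0$ as $x$ increases to the right endpoint of $G$. This holds for every $G$ that is bounded above and for every finite mixture of normal distributions.

**Lemma 5.1.** *(a) For all $k\ge4$, $d>0$ and $\underline\mu$,*
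$$\mathbb E_{\underline\mu}\left[e_S^2\,I(D>d)\right]\le3\left(2\sigma_1^2+16\sigma_1^4/d^2\right)\mathbb P_{\underline\mu}(D>d/2).$$
*(b) Under a fixed prior with a superexponential upper tail, $D\to0$ in probability as $k\to\infty$.*

*Proof.* This is given in the Appendix.

**Theorem 5.1.** *In the Gaussian design of Section 2, let $k\ge4$ and $n_2\ge1$. For any estimator $\delta$, the estimator (5.1) has the following properties.*

*(a) $\delta^I$ dominates $\delta_M$ under every prior.*

*(b) There is a constant $C$, depending only on $\sigma,n_1,n_2$, such that for every $\underline\mu$,*
$$R(\underline\mu,\delta^I)\le R(\underline\mu,\delta)+C\,\mathbb E_{\underline\mu}\min(1,D^2).$$

*(c) For each fixed $G$ with a superexponential upper tail, $r(G,\delta^I)\le r(G,\delta)+o(1)$ as $k\to\infty$, uniformly in $\delta$.*

*Proof.* Write $Z=Y-\mu_S$, which is $N(0,v)$ and independent of $(\underline\mu,\underline X)$.

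(a) On $\{D\le d\}$ we have $(\delta^I-\mu_S)^2\le2Z^2+\kappa^2/(2D^2)$ and $2v\le\kappa^2/(2D^2)$. On $\{D>d\}$ we have $\delta^I=\delta_{3,1/3}$. Therefore
$$r(G,\delta^I)\le r(G,\delta_{3,1/3})+\kappa^2\,\mathbb ED^{-2}<r(G,\delta_M),$$
where the last step is (3.2) with $j=3$ and $c=1/3$.

(b) Suppose that $D\le d$. If $|Z|\le\kappa/(2D)$, the interval in (5.1) contains $\mu_S$, so $|\delta^I-\mu_S|\le|\delta-\mu_S|$. Otherwise
$$(\delta^I-\mu_S)^2\le4Z^2\le16D^2Z^4/\kappa^2.$$
The event $\{D\le d\}$ thus contributes at most $R(\underline\mu,\delta)+48v^2\kappa^{-2}\,\mathbb E_{\underline\mu}[D^2I(D\le d)]$ to the risk.

On $\{D>d\}$ we have $(\delta^I-\mu_S)^2\le3(e_S^2+Z^2+\kappa^2/d^2)$. By Lemma 5.1(a), this event contributes at most a constant times $\mathbb P_{\underline\mu}(D>d/2)$. Both $D^2I(D\le d)$ and $I(D>d/2)$ are bounded by constant multiples of $\min(1,D^2)$, which proves (b).

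(c) Average (b) over the prior and apply Lemma 5.1(b). ∎

Two choices of $\delta$ show how large the improvement over $\delta_M$ can be.

**Corollary 5.1.** *Under the conditions of Theorem 5.1:*

*(a) The choice $\delta=Y$ gives an estimator that dominates $\delta_M$ under every prior and has MSE bounded uniformly in $k$ and $\underline\mu$.*

*(b) Let $G_0$ have a superexponential upper tail, and let $\delta$ be the Bayes estimator for $G_0$. Then $\delta^I$ dominates $\delta_M$ under every prior, and its Bayes risk under $G_0$ exceeds the minimum by $o(1)$ as $k\to\infty$.*

Both statements fail in a single-stage design. The next theorem shows this already for the prior concentrated at 0.

**Theorem 5.2.** *In the Gaussian design of Section 2, let $n_2=0$. For each $k$, let $\delta_k$ be an estimator with $r(G,\delta_k)\le r(G,\delta_M)$ for all $G$. Then*
$$\liminf_{k\to\infty}\frac{R(\underline0,\delta_k)}{\log k}>0.$$

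*Proof.* Take $\sigma_1=1$ and define $L$ by $k\overline\Phi(L)=1$, so that $L^2\sim2\log k$. Suppose that $R(\underline0,\delta_k)/L^2\to0$ along a subsequence, and restrict attention to it.

Fix $m>0$, and put $b=2L/3$ and $q=m/\{k\overline\Phi(L/3)\}$. Then $q\to0$. Let $G_k$ put mass $q$ at $b$ and the rest at 0. Write $\mathbb P_k$ for probability under $G_k$, and $\mathbb P_0$ for probability when $\underline\mu=\underline0$. For fixed $t$ and $x=L+t/L$, the relation $\overline\Phi(y)\sim\phi(y)/y$ gives
$$k\overline\Phi(x)\to e^{-t},\qquad kq\,\overline\Phi(x-b)\to me^{-t/3},\qquad kq^2e^{b^2}\overline\Phi(2b-x)\to\tfrac13m^2e^{t/3}. \tag{5.2}$$

The likelihood ratio of the data under $\mathbb P_k$ relative to $\mathbb P_0$ is $\ell=\prod_i(1-q+qe^{bX_i-b^2/2})$. By (5.2),
$$\mathbb E_0\left[\ell^2I(X_{[1]}\le x)\right]\le\left\{1+q^2e^{b^2}\overline\Phi(2b-x)\right\}^k=O(1).$$
Let $A_k$ be events determined by the data with $\mathbb P_0(A_k)\to0$. The Cauchy–Schwarz inequality and (5.2) give
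$$\limsup\mathbb P_k(A_k)\le\limsup\mathbb P_k(X_{[1]}>x)\le e^{-t}+me^{-t/3}.$$
Letting $t\to\infty$ shows that $\mathbb P_k(A_k)\to0$. Now $\delta_k/L\to0$ and $X_{[1]}/L\to1$ in probability under $\mathbb P_0$. The same limits therefore hold under $\mathbb P_k$.

The event $\mu_S=0$ requires that a treatment with mean 0 has $X_i>x$, or that no treatment with mean $b$ does. By (5.2),
$$\limsup\mathbb P_k(\mu_S=0)\le e^{-t}+\exp(-me^{-t/3}).$$
Choose $t$, and then $m$, so that this is at most $1/10$. Since $\delta_k/L\to0$,
$$\liminf r(G_k,\delta_k)/L^2\ge\tfrac49\cdot\tfrac9{10}=\tfrac25.$$

On the other hand, $\delta_M=X_{[1]}$. The variables $(\delta_M-\mu_S)^2/L^2$ are uniformly integrable, because $\mathbb E\max_ie_i^4=O(L^4)$. Since $X_{[1]}/L\to1$,
$$\limsup r(G_k,\delta_M)/L^2\le\tfrac19+\tfrac1{10}<\tfrac25.$$
This contradicts $r(G_k,\delta_k)\le r(G_k,\delta_M)$. ∎

## 6 Concluding Remarks

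Earlier guarantees for shrinking the selected mean assumed normal responses and normally distributed treatment effects. With at least three treatments, neither assumption is needed for a dominating estimator to exist. It is enough that the effects are i.i.d., that the responses obey two known moment bounds, and that the design has fixed stage sizes and satisfies (A1) and (A2). For two Gaussian treatments, the case studied by Masihuddin and Misra (2022), the MLE cannot be improved in this sense.

Several questions remain. We have not shown that our estimators are themselves admissible, or that the range of $c$ in Theorem 3.1 is the largest possible. A version of Theorem 4.1 with practically useful constants would be valuable. Our results also do not cover designs in which the winner's sample size is random, as it is under early stopping.

## Appendix

**Proof of Lemma 2.2.** (i) For integers $i$, put $H_i=\mathbb P(W_1\le i\eta)$, $p_i=H_i-H_{i-1}$ and $u_i=H_i^{3/2}$. The two largest observations both lie in $((i-1)\eta,i\eta]$ with probability $p_i^3+3p_i^2H_{i-1}\ge p_i^2H_i$. Since $u_i-u_{i-1}\le\frac32p_iH_i^{1/2}$,
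$$\sum_i(u_i-u_{i-1})^2\le\tfrac94\,\mathbb P(\gamma\le\eta). \tag{A.1}$$

Let $m=\lceil M/\eta\rceil\le2M/\eta$. If $\gamma\le M$, then for some $i$ all three observations are at most $im\eta$ and two of them exceed $(i-2)m\eta$. Hence
$$\begin{aligned}\mathbb P(\gamma\le M)&\le3\sum_i(H_{im}-H_{(i-2)m})^2H_{im}\le3\sum_i(u_{im}-u_{(i-2)m})^2\\&\le12\sum_i(u_{im}-u_{(i-1)m})^2\le12m\sum_i(u_i-u_{i-1})^2 .\end{aligned}$$
The second step uses $(a-b)a^{1/2}\le a^{3/2}-b^{3/2}$ for $a\ge b\ge0$, and the last two use the Cauchy–Schwarz inequality. Now apply (A.1).

(ii) Put $A=\varepsilon^{-2}$, $V=\max_i|W_i|$ and $N(x)=\mathbb P(|W_1|\le x)$. Note that $A\ge1/\varepsilon\ge\eta$ and $A\le\rho\le\max(A,V)$. Thus
$$Q=\int_A^\infty x^{-2}\,\mathbb P(\rho\le x,\gamma\le\eta)\,dx\ge\int_A^\infty x^{-2}\,\mathbb P(V\le x,\gamma\le\eta)\,dx. \tag{A.2}$$
Given $V\le x$, the three variables remain i.i.d. So part (i) yields, for $M\ge\eta$,
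$$\mathbb P(V\le x,\gamma\le M)\le54\,(M/\eta)\,\mathbb P(V\le x,\gamma\le\eta). \tag{A.3}$$
When $M=2x$ the left side is $N(x)^3$. By (A.2),
$$0<T:=\int_A^\infty x^{-3}N(x)^3\,dx\le108\,Q/\eta .$$
In particular $Q>0$.

If $\rho\le x$, then two observations lie in $[-x,x]$ and the third lies in $[-x/\varepsilon,x/\varepsilon]$. A change of variable gives $\int_A^\infty x^{-3}N(x/\varepsilon)^3dx\le\varepsilon^{-2}T$. By Hölder's inequality,
$$\begin{aligned}\mathbb E\rho^{-2}&=2\int_A^\infty x^{-3}\,\mathbb P(\rho\le x)\,dx\le6\int_A^\infty x^{-3}N(x)^2N(x/\varepsilon)\,dx\\&\le6\,T^{2/3}(\varepsilon^{-2}T)^{1/3}\le648\,\varepsilon^{-2/3}Q/\eta .\end{aligned} \tag{A.4}$$

If $\gamma\le1/\varepsilon$, then $|W_{[1]}|\le|W_{[2]}|+A$, so $V\le2\rho$. Using $\rho^{-1}\le\varepsilon^2$, then (A.3), and then (A.2), we obtain
$$\begin{aligned}\mathbb E\left[\rho^{-2}I(\gamma\le1/\varepsilon)\right]&\le\varepsilon^2\int_A^\infty x^{-2}\,\mathbb P(V\le2x,\gamma\le1/\varepsilon)\,dx\\&\le\frac{108\,\varepsilon}\eta\int_{2A}^\infty y^{-2}\,\mathbb P(V\le y,\gamma\le\eta)\,dy\le\frac{108\,\varepsilon\,Q}\eta .\end{aligned}$$
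Adding $\varepsilon$ times (A.4) completes the proof. ∎

**Proof of Lemma 4.1.** Let $e_{il}=X_{il}-\mu_i$. Each such error $e$ has mean zero, $\mathbb Ee^2\ge\sigma_0^2/n$ and $\mathbb E|e|^3\le\beta$. Put $\eta=\sigma_0^4/(4n^2\beta)$. From $(\mathbb Ee^2)^2\le\mathbb E|e|\,\mathbb E|e|^3$ we get $\mathbb E|e|\ge4\eta$. Hölder's inequality then gives
$$2\eta\le\mathbb E\max(e,0)\le\eta+\beta^{1/3}\,\mathbb P(e>\eta)^{2/3}.$$
So $\mathbb P(e>\eta)\ge p:=\eta^{3/2}\beta^{-1/2}$, and likewise $\mathbb P(e<-\eta)\ge p$.

Let $(e'_{il})$ be an independent copy of the array of errors. For $0\le l\le B$, let $I_{il}$ indicate that treatment $i$ is selected when $e_{i1},\dots,e_{il}$ are replaced by their copies and all other errors are unchanged. Independence and the zero means give
$$\mathbb E[e_{il}I(S=i)]=\tfrac12\,\mathbb E\left[(e_{il}-e'_{il})(I_{i,l-1}-I_{il})\right].$$
By (A1), the product on the right is nonnegative. Therefore
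$$\mathbb E(\delta_M-\mu_S)=\frac12\sum_{i,l}\frac{n_l}n\,\mathbb E\left[|e_{il}-e'_{il}|\,|I_{i,l-1}-I_{il}|\right]\ge0. \tag{A.5}$$

Now let $\mu_1\ge\dots\ge\mu_k$ and $\mu_1-\mu_2\le\eta$. Consider the event that, for every $l$,
$$e_{1l},e_{2l}>\eta,\qquad e'_{1l},e'_{2l}<-\eta,\qquad e_{il}<-\eta\quad(i\ge3).$$
Its probability is at least $p^{(k+2)B}$. On this event (A2) forces $S=i$ for some $i\in\{1,2\}$, so $I_{i0}=1$. After all the errors of treatment $i$ are replaced, it lies below treatment $3-i$ at every stage, so $I_{iB}=0$.

Hence, for some $l$, we have $|I_{i,l-1}-I_{il}|=1$ and $|e_{il}-e'_{il}|>2\eta$. By (A.5), the bias is at least $b_0=\eta\,p^{(k+2)B}/n$. ∎

**Proof of Lemma 5.1.** (a) Let $\chi$ equal 0 on $(-\infty,d/2]$, equal 1 on $[d,\infty)$, and be linear in between. Let $U_i$ be the third largest of the sample means other than $X_i$. Write $\chi_i=\chi(X_i-U_i)$ and $\chi_i'=\chi'(X_i-U_i)$. When $S=i$ we have $X_i-U_i=D$, so
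$$e_S^2\,I(D>d)\le\sum_ie_i^2\chi_i^2.$$
Gaussian integration by parts in $e_i$ gives
$$\mathbb E[e_i^2\chi_i^2]=\sigma_1^2\,\mathbb E[\chi_i^2+2e_i\chi_i\chi_i']\le\sigma_1^2\,\mathbb E\chi_i^2+\tfrac12\,\mathbb E[e_i^2\chi_i^2]+2\sigma_1^4\,\mathbb E(\chi_i')^2.$$
Thus $\mathbb E[e_i^2\chi_i^2]\le(2\sigma_1^2+16\sigma_1^4/d^2)\,\mathbb P(X_i-U_i>d/2)$.

If $X_i-U_i>d/2$, then $X_i$ is among the three largest sample means and $U_i=X_{[4]}$. So this event occurs for at most three indices, and only when $D>d/2$. Summing over $i$ proves (a).

(b) Let $F$ be the marginal c.d.f. of $X_1$, and fix $t,\alpha>0$. Choose $x_0<x_1$, both below the right endpoint of $G$, such that $\overline G(y+t)\le\alpha\overline G(y)$ for all $y\ge x_0$. Since $\overline F(x)=\mathbb E\,\overline G(x-e_1)$,
$$\overline F(x+t)\le\alpha\overline F(x)+\mathbb P(e_1>x-x_0),\qquad\overline F(x)\ge\overline G(x_1)\,\mathbb P(e_1>x-x_1).$$
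As $x\to\infty$, the first Gaussian tail is negligible compared with the second. Since $\alpha$ was arbitrary, $\overline F(x+t)/\overline F(x)\to0$.

Define $a_k$ by $\overline F(a_k)=1/k$. Then $k\overline F(a_k+t)\to0$ and $k\overline F(a_k-t)\to\infty$. With probability tending to one, the four largest sample means therefore lie within $t$ of $a_k$, and so $D\le2t$. ∎
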